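\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{proc}{Procedure}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\tn}[1]{\Vert #1\Vert_{\diamond}}

\begin{document}
\title{The Robustness Margin of Policy Iteration for Linear Stochastic Systems: A Square-Root Law in the State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a logarithmic factor, how accurately policies must be evaluated for policy iteration to remain near-optimal on all linear systems of order $n$ with additive and multiplicative noises. Errors are measured relative to the stage cost. If their size $\delta$ is at most $1/(64\sqrt n)$, the iteration is locally input-to-state stable with absolute constants, and its ultimate relative excess cost is at most $3\delta^2/2$, whatever the system matrices are. The exponent is sharp: on a two-input system, errors of size $O(\sqrt{\log n/n})$ drive the cost to infinity exponentially fast, although the iteration starts at the optimal gain and every iterate is stabilizing. Errors of size $1/(120n)$ are tolerated from every admissible initial gain. Finally, averaging the evaluations restores a global margin that depends on neither the system nor its dimension.
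\end{abstract}

\section{Introduction}
Many reinforcement learning methods for continuous control are approximate implementations of policy iteration. For linear systems with quadratic costs, the exact iteration converges from any admissible gain \cite{K68}, also in the presence of multiplicative noises \cite{K69,Damm}. When policies are evaluated from data, each step contains an error, and one needs to know how large these errors may be. For discounted Markov decision processes, the classical worst-case bound amplifies the error by the square of the horizon \cite{BT}. A linear system can have an arbitrarily long effective horizon, so it is not evident that any tolerance can be specified without knowing the system.

Pang, Bian and Jiang \cite{PBJ} and Pang and Jiang \cite{PJ21} proved that policy iteration for the linear quadratic regulator is locally input-to-state stable. Our starting point is \cite{PJ}, which treats optimal stationary control under additive and multiplicative noises. It shows that, for each system and each admissible initial gain, sufficiently small errors lead to near-optimal policies, and it bases the convergence proof of a learning algorithm on this fact. The tolerance comes from continuity and compactness, and depends on the matrices that the learner does not know. Later works treat risk-sensitive problems \cite{CBJ}, inexact models \cite{SI} and explicit constants \cite{Inexact}. Small-disturbance input-to-state stability of gradient and Gauss--Newton methods with suitable step sizes is proved in \cite{CJSB}, for a fixed system. To our knowledge, it has remained open whether a tolerance independent of the system exists, and how large it can be.

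In this paper, we show that such a tolerance exists in each dimension $n$, that it tends to zero as $n$ grows, and that its order is $n^{-1/2}$ up to a factor $\sqrt{\log n}$ (Theorem \ref{th:main}). The results go beyond the works above in three respects. Firstly, the local and global estimates (Theorem \ref{th:local} and Corollary \ref{cor:global}) involve no norm of a system matrix, no stability margin and no noise intensity. Secondly, arbitrarily small errors are shown to make policy iteration diverge from the optimum itself when the dimension is large (Theorem \ref{th:div}). Thirdly, a simple modification is shown to remove this fragility (Theorem \ref{th:avg}).

Several ingredients have earlier sources. That errors dominated by the stage cost preserve stability is familiar from inexact Newton--Kleinman methods \cite{FHS}. Lemma \ref{lem:bt} is the balanced truncation bound of Enns and Glover \cite{Enns,Glover}, in the stochastic form of \cite{BDR}; we adapt its proof to input-dependent noise. The divergent example uses small loops to produce a drift proportional to their area, as in nonholonomic steering \cite{Brockett}. Averaging value estimates is a known device in reinforcement learning \cite{Politex}.

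Section \ref{sec:pre} formulates the problem and Section \ref{sec:main} states the results. Section \ref{sec:conv} gives the convergence analysis, Section \ref{sec:ex} constructs the divergent example, and Section \ref{sec:concl} concludes.

\textbf{Notations.} $|\cdot|$ is the Euclidean norm and $|x|_X^2=x^TXx$. For matrices and operators, $\Vert\cdot\Vert$ is the operator norm and $\Vert\cdot\Vert_1$ is the sum of the singular values. For progressively measurable processes, $\langle y,y'\rangle=\mathbb E\int_0^\infty y^Ty'\,dt$, $\Vert y\Vert^2=\langle y,y\rangle$ and $\Vert y\Vert_X^2=\langle y,Xy\rangle$. The superscript $H$ denotes the adjoint or conjugate transpose, and $\oplus$ the direct sum. We write $z=(x,u)$ for a stacked state and input, and $[\cdot]_u$, $[\cdot]_{ux}$, $[\cdot]_{uu}$ for the corresponding blocks.

\section{Problem Formulation and Preliminaries}\label{sec:pre}
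Consider the system
\begin{equation}\label{sys}
dx=(Ax+Bu)dt+\sum_{j=1}^{q_1}D_jx\,dw_{1,j}+\sum_{k=1}^{q_2}F_ku\,dw_{2,k}+C\,dw_3,
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w_1,w_2,w_3$ are independent standard Brownian motions. The objective is to minimize the stationary mean of $|z|_M^2$, where $M=Q\oplus R$. For $X\in\mathbb R^{n\times n}$, let $\Sigma(X)=\sum_kF_k^TXF_k$ and
\[
\Gamma(X)=\begin{bmatrix}A^TX+XA+\sum_jD_j^TXD_j&XB\\B^TX&\Sigma(X)\end{bmatrix},\qquad G(X)=M+\Gamma(X).
\]
For a gain $K$, put $\mathcal L_K(X)=[I,-K^T]\Gamma(X)[I,-K^T]^T$ and $M_K=Q+K^TRK$. The gain is \emph{admissible} if $\mathcal L_K$ is Hurwitz, that is, if $u=-Kx$ is mean-square stabilizing. The following is assumed throughout.

\begin{assumption}\label{as}
$Q>0$, $R>0$, $CC^T>0$, and an admissible gain exists.
\end{assumption}

Write $R_P=R+\Sigma(P)$ and $\mathcal K(P)=R_P^{-1}B^TP$.

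\begin{fact}[\cite{K69,Damm,PJ}]\label{fact}
A gain $K$ is admissible if and only if $\mathcal L_K(X)<0$ for some $X>0$. In that case $-\mathcal L_K^{-1}$ preserves the semidefinite order, and the stationary cost of $K$ is $\tr(C^TP_KC)$, where $P_K=-\mathcal L_K^{-1}(M_K)>0$. There is a unique admissible $K^*$ with $K^*=\mathcal K(P_{K^*})$, and $P^*=P_{K^*}$ satisfies $P^*\le P_K$ for all admissible $K$.
\end{fact}

If $P=P_K$, the form $z^TG(P)z$ vanishes for $u=-Kx$. Completing the square therefore gives
\begin{equation}\label{square}
z^TG(P)z=|u+\mathcal K(P)x|_{R_P}^2-|x|_Y^2,\qquad Y=(K-\mathcal K(P))^TR_P(K-\mathcal K(P)).
\end{equation}
In particular, $Y=0$ for $K=K^*$.

By a \emph{trajectory} we mean a solution $z=(x,u)$ of \eqref{sys} without the term $C\,dw_3$, with a deterministic initial state $x_0$ and $\Vert z\Vert<\infty$. For any admissible $K$, the relation $v=u+Kx$ puts trajectories in one-to-one correspondence with pairs $(x_0,v)$ with $\Vert v\Vert<\infty$. Along a trajectory $\mathbb E|x(t)|^2\to0$. Thus, by It\^o's formula, any two trajectories satisfy
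\begin{equation}\label{ito}
\langle z,\Gamma(X)z'\rangle=-x_0^TXx_0',\qquad X\in\mathbb R^{n\times n}.
\end{equation}

We study the following iteration, which is \cite[Procedure 2]{PJ}.

\begin{proc}[Inexact Policy Iteration]\label{pi}
Choose an admissible $K_1$. For $i=1,2,\dots$:
\begin{enumerate}
\item (Policy evaluation) Obtain $\hat G_i=G(P_i)+\Delta G_i$, where $P_i=P_{K_i}$ and $\Delta G_i$ is a symmetric error.
\item (Policy update) Set $K_{i+1}=[\hat G_i]_{uu}^{-1}[\hat G_i]_{ux}$.
\end{enumerate}
\end{proc}

We say that the errors have \emph{size at most $\delta$} if
\begin{equation}\label{size}
-\delta M\le\Delta G_i\le\delta M\quad\text{for all }i.
\end{equation}
For $Q=I$ and $R=I$ this means $\Vert\Delta G_i\Vert\le\delta$. Condition \eqref{size} is invariant under linear changes of state and input coordinates, and it implies $|[\Delta G_iz]_u|_{R^{-1}}\le\delta|z|_M$. Nothing else is assumed about the errors. The next lemma shows that any $\delta<1$ preserves admissibility.

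\begin{lemma}\label{lem:step}
Let \eqref{size} hold with $\delta<1$, and let $K_i$ be admissible. Then $K=K_{i+1}$ is well defined and admissible. Put $P=P_i$, let $Y$ be the matrix in \eqref{square} associated with $K_i$, and set $X=-\mathcal L_K^{-1}(Y)$ and $N=K-\mathcal K(P)$. For all $z$, with $v=u+Kx$,
\begin{gather}
|Nx|_{R_P}\le\delta|x|_{M_K}\le\delta(|z|_M+|v|_{R_P}),\label{s1}\\
(1-\delta^2)P_{i+1}+X\le P,\label{s2}\\
(1-\delta)|z|_M^2+z^T\Gamma(P)z\le\kappa|v|_{R_P}^2,\qquad\kappa=(1+\delta)^2/(1-\delta).\label{s3}
\end{gather}
\end{lemma}
\begin{proof}
We have $[\hat G_i]_{uu}\ge(1-\delta)R_P>0$. The update rule gives $R_PNx=[\Delta G_i(x,-Kx)]_u$, and \eqref{s1} follows since $R_P\ge R$. Setting $u=-Kx$ in \eqref{square} yields $\mathcal L_K(P)+(1-\delta^2)M_K+Y\le0$. Fact \ref{fact} now gives admissibility and \eqref{s2}. Finally, by \eqref{square}, \eqref{s1} and convexity,
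\[
z^TG(P)z\le|v-Nx|_{R_P}^2\le\big((1+\delta)|v|_{R_P}+\delta|z|_M\big)^2\le\kappa|v|_{R_P}^2+\delta|z|_M^2.\qedhere
\]
\end{proof}

\section{The Robustness Margin of Policy Iteration}\label{sec:main}
Let $J_i=\tr(C^TP_iC)$ and $J^*=\tr(C^TP^*C)$.

\begin{definition}\label{def}
The robustness margin $\delta_n$ is the supremum of the numbers $\delta\in[0,1)$ with the following property. For every problem of order $n$ satisfying Assumption \ref{as}, and all errors of size at most $\delta$, Procedure \ref{pi} started at $K^*$ satisfies $J_i\le2J^*$ for all $i$.
\end{definition}

\begin{theorem}\label{th:main}
For every $n\ge2$,
\[
\frac1{64\sqrt n}\le\delta_n\le50\sqrt{\frac{\log n}{n}}.
\]
The same bounds hold if $J_i\le2J^*$ is replaced by $\sup_iJ_i<\infty$ in Definition \ref{def}.
\end{theorem}

Each bound comes from a stronger statement. For $P\ge P^*$, let $\varrho(P)=\sum_{j=1}^n\sqrt{\lambda_j-1}$, where $\lambda_j$ are the eigenvalues of $(P^*)^{-1}P$. Let $e_i$ be the least number with $P_i\le(1+e_i)P^*$, so that $J_i\le(1+e_i)J^*$.

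\begin{theorem}\label{th:local}
In Procedure \ref{pi}, suppose that $\varrho(P_1)\le1/50$ and that the errors have size at most $\delta\le1/(64\sqrt n)$. Then
\begin{equation}\label{iss}
\sqrt{e_i}\le\tfrac65\big(16^{1-i}\sqrt{e_1}+\delta\big),\qquad i\ge1.
\end{equation}
In particular, $\limsup_iJ_i/J^*\le1+3\delta^2/2$.
\end{theorem}

The order $\delta^2$ cannot be improved. For $A=0$, $B=Q=R=1$ and no multiplicative noise, the gain $K^*+\delta$ has relative excess cost $\delta^2/(2+2\delta)$. With a smaller tolerance, the initial gain can be arbitrary; the proof is in Appendix \ref{app:global}.

\begin{corollary}\label{cor:global}
Let $K_1$ be any admissible gain, and let the errors have size at most $\delta\le1/(120n)$. Then $\varrho(P_{i_0})\le1/50$ for some
\[
i_0\le1+15000\,n\log\det((P^*)^{-1}P_1).
\]
Theorem \ref{th:local} applies from step $i_0$ on, and $\limsup_iJ_i/J^*\le1+3\delta^2/2$.
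\end{corollary}

\begin{theorem}\label{th:div}
Let $0<\delta<1$ and $n\ge4100\,\delta^{-2}\log(24/\delta)$. There are a system of order $n$, with two inputs, no multiplicative noise and $Q=I$, $R=I$, and an eventually $2$-periodic error sequence with $\Vert\Delta G_i\Vert\le\delta$, for which the following holds. Procedure \ref{pi} started at $K^*$ generates only admissible gains, and $J_i\ge c\gamma^i$ for some $c>0$ and $\gamma>1$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
The lower bound is \eqref{iss} with $e_1=0$. For the upper bound, put $\delta=50\sqrt{\log n/n}$; we may assume $\delta<1$. Then $24/\delta\le\sqrt n$, so $4100\,\delta^{-2}\log(24/\delta)\le0.82n$ and Theorem \ref{th:div} applies.
\end{proof}

\begin{remark}
In \cite{PJ}, errors are measured in the Frobenius norm and $(A,B)$ is controllable. Neither convention changes the order of the bounds on $\delta_n$. The errors in Theorem \ref{th:div} have rank at most four, so their Frobenius norm is at most $2\delta$. The system is only stabilizable, but controllable pairs are dense, and $P^*$ and any finite number of iterates depend continuously on $(A,B)$. Hence the same errors produce an arbitrarily large ratio $J_i/J^*$ on controllable systems.
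\end{remark}

The loss of margin can be avoided by changing the update.

\begin{proc}[Averaged Policy Iteration]\label{avg}
Fix $\alpha\in(0,1)$. With $\hat G_i$ as in Procedure \ref{pi}, let $\bar G_1=\hat G_1$ and $\bar G_i=(1-\alpha)\bar G_{i-1}+\alpha\hat G_i$, and set $K_{i+1}=[\bar G_i]_{uu}^{-1}[\bar G_i]_{ux}$.
\end{proc}

\begin{theorem}\label{th:avg}
Let the errors have size at most $\delta\le1/50$, and let $0<\alpha\le\delta/(60n^2)$. From every admissible $K_1$, Procedure \ref{avg} generates admissible gains, and $\limsup_iJ_i/J^*\le1+13\delta$.
\end{theorem}

The errors may be biased or slowly varying, so this is not a cancellation effect. The proof is in Appendix \ref{app:avg}.

\section{Convergence Analysis}\label{sec:conv}
We first construct a norm on gains in which the quadratic part of policy iteration is bounded by an absolute constant. We then show that an error of size $\delta$ has norm at most $2\sqrt n\,\delta$.

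\subsection{A Product of Gains}
Fix an admissible $K$ and parametrize trajectories by $x_0$ and $v=u+Kx$. For a matrix $L$ with $n$ columns, define bounded operators $O_L$ and $T_L$ by
\[
Lx=O_Lx_0+T_Lv.
\]

\begin{lemma}\label{lem:bt}
Suppose that $z^T\Gamma(V)z\le|u+Kx|_W^2$ for all $z$, where $V>0$ and $W>0$. Choose state and input coordinates in which $V=I$ and $W=I$. Then $\Vert T_L\Vert\le2\Vert O_L\Vert_1$.
\end{lemma}

The proof is in Appendix \ref{app:bt}. For matrices $L_1,L_2$ of equal size, define the $m\times n$ matrix
\[
L_1\circ L_2=B^TX-\Sigma(X)K,\qquad\text{where }X=-\mathcal L_K^{-1}(L_1^TL_2).
\]

\begin{lemma}\label{lem:prod}
With this notation,
\[
X=O_{L_1}^HO_{L_2},\qquad O_{L_1\circ L_2}=T_{L_1}^HO_{L_2},\qquad T_{L_1}^HT_{L_2}=T_{L_1\circ L_2}+T_{L_2\circ L_1}^H+\Sigma(X).
\]
\end{lemma}
\begin{proof}
Substituting $u=v-Kx$ and $u'=v'-Kx'$ in \eqref{ito} gives
\[
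\langle L_1x,L_2x'\rangle=x_0^TXx_0'+\langle v,(L_1\circ L_2)x'\rangle+\langle(L_2\circ L_1)x,v'\rangle+\langle v,\Sigma(X)v'\rangle.
\]
Take, in turn, $(v,v')=0$, $(x_0,v')=0$ and $(x_0,x_0')=0$.
\end{proof}

For the rest of this section, take $K=K^*$ and use coordinates in which $P^*=I$ and $R_{P^*}=I$. Then \eqref{square} reads
\begin{equation}\label{opt}
|z|_M^2+z^T\Gamma(I)z=|v|^2,
\end{equation}
so Lemma \ref{lem:bt} applies. Also $R\le I$ and $\Sigma(I)\le I$. By the Cauchy--Schwarz inequality, the latter implies $\Vert\Sigma(X)\Vert\le\Vert X\Vert$ for all $X$. On $m\times n$ matrices define the norms
\[
\nu(L)=2\Vert O_L\Vert_1,\qquad\mu(L)=\max\{\Vert O_L\Vert,\Vert T_L\Vert\},\qquad\tn L=\inf_{L=L'+L''}\{\nu(L')+\sqrt n\,\mu(L'')\}.
\]
Lemma \ref{lem:bt} and $\operatorname{rank}O_L\le n$ give $\mu\le\nu\le2n\mu$, and hence $\mu(L)\le\tn L$. Multiplying $L$ on the left by a matrix $S$ increases each norm by at most the factor $\Vert S\Vert$.

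\begin{lemma}\label{lem:alg}
$\tn{L_1\circ L_2}\le3\tn{L_1}\tn{L_2}$.
\end{lemma}
\begin{proof}
The second identity of Lemma \ref{lem:prod} gives $\Vert O_{L_1\circ L_2}\Vert\le\mu(L_1)\mu(L_2)$ and
\begin{equation}\label{p1}
\nu(L_1\circ L_2)\le\mu(L_1)\nu(L_2).
\end{equation}
The other two identities give $\Vert T_{L_1\circ L_2}\Vert\le2\mu(L_1)\mu(L_2)+\nu(L_2\circ L_1)$. Applying \eqref{p1} with the factors exchanged, we obtain
\begin{equation}\label{p2}
\mu(L_1\circ L_2)\le3\nu(L_1)\mu(L_2).
\end{equation}
Now split $L_k=L_k'+L_k''$ and put $a_k=\nu(L_k')$, $b_k=\sqrt n\,\mu(L_k'')$. By \eqref{p1} and \eqref{p2},
\[
\nu(L_1\circ L_2')\le(a_1+b_1)a_2,\qquad\nu(L_1''\circ L_2'')\le2b_1b_2,\qquad\sqrt n\,\mu(L_1'\circ L_2'')\le3a_1b_2.
\]
The three products add up to $L_1\circ L_2$, and the three bounds add up to at most $3(a_1+b_1)(a_2+b_2)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:local}}
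All gains are admissible by Lemma \ref{lem:step}. Put $L_i=K_i-K^*$, $E_i=P_i-I\ge0$ and $o_i=\Vert O_{L_i}\Vert$, and note that $e_i=\Vert E_i\Vert$. We prove by induction that $\tn{L_i}\le1/24$.

\emph{The initial gain.} Along the trajectory of $u=-K_1x$ we have $v=-L_1x$, hence $O_{L_1}x_0=-(I+T_{L_1})v$. By \eqref{ito} and \eqref{opt}, $\Vert v\Vert^2=x_0^TE_1x_0$. Thus the singular values of $O_{L_1}$ are at most $1+\nu(L_1)$ times those of $E_1^{1/2}$. It follows that $\nu(L_1)\le2(1+\nu(L_1))\varrho(P_1)$, and so
\begin{equation}\label{init}
\tn{L_1}\le\nu(L_1)\le\tfrac1{24},\qquad o_1\le\tfrac{25}{24}\sqrt{e_1}.
\end{equation}

\emph{Policy evaluation.} Suppose $\ell=\tn{L_i}\le1/24$, and drop the index $i$. Put $S=\Sigma(E)\ge0$ and $\Theta=B^TE-SK^*$. By \eqref{opt},
\[
z^TG(P)z=v^T(I+S)v+2v^T\Theta x+x^T\mathcal L_{K^*}(E)x.
\]
This vanishes for $v=-Lx$, so $-\mathcal L_{K^*}(E)=L^T(I+S)L-L^T\Theta-\Theta^TL$. Therefore
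\begin{align}
\Theta&=L\circ((I+S)L)-L\circ\Theta-\Theta\circ L,\label{theta}\\
E&=O_L^HO_{(I+S)L}-O_L^HO_\Theta-O_\Theta^HO_L.\label{E}
\end{align}
Since $\Vert S\Vert\le e$, Lemma \ref{lem:alg} and \eqref{theta} give $\tn\Theta\le3(1+e)\ell^2+6\ell\tn\Theta$, and hence $\tn\Theta\le4(1+e)\ell^2$. Then \eqref{E} gives $e\le(1+e)\ell^2(1+8\ell)\le(1+e)/432$. Thus $e\le1/431$ and $\tn\Theta\le0.007$.

Next, Lemma \ref{lem:prod} applied to \eqref{theta} yields $\Vert O_\Theta\Vert\le(1+e)\ell o+\ell\Vert O_\Theta\Vert+0.007o$. Together with \eqref{E}, this shows
\begin{equation}\label{eo}
\Vert O_\Theta\Vert\le o/19,\qquad e\le\big(1+\tfrac1{431}+\tfrac2{19}\big)o^2\le(1.06\,o)^2.
\end{equation}

\emph{Policy update.} The update rule is equivalent to
\[
L_{i+1}=(I+S+[\Delta G]_{uu})^{-1}(\Theta+N_*),\qquad N_*x=[\Delta G(x,-K^*x)]_u.
\]
The inverse has norm at most $1/(1-\delta)\le64/63$. Also $|N_*x|\le\delta(|z|_M+|v|)$, while $\Vert z\Vert_M^2=|x_0|^2+\Vert v\Vert^2$ by \eqref{ito} and \eqref{opt}. Hence $\Vert O_{N_*}\Vert\le\delta$, $\Vert T_{N_*}\Vert\le2\delta$ and $\tn{N_*}\le2\sqrt n\,\delta\le1/32$. We conclude that
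\[
\tn{L_{i+1}}\le\tfrac{64}{63}\big(0.007+\tfrac1{32}\big)<\tfrac1{24},\qquad o_{i+1}\le\tfrac{64}{63}\big(\tfrac1{19}o_i+\delta\big)\le\tfrac1{16}o_i+\tfrac{64}{63}\delta.
\]
This closes the induction and gives $o_i\le16^{1-i}o_1+1.09\,\delta$. Now \eqref{iss} follows from \eqref{init} and \eqref{eo}.\hfill$\square$

\section{A Divergent Example}\label{sec:ex}
This section proves Theorem \ref{th:div}. We use complex states and one complex input, with $R=1$. Separating real and imaginary parts gives a real problem with two inputs. This operation turns conjugate transposes into transposes, preserves \eqref{size}, and commutes with Procedure \ref{pi}. Set
\[
\varepsilon=\delta/15,\qquad\ell=\lceil\varepsilon^{-2}\log(4/\varepsilon^3)\rceil,\qquad p=3\ell+2.
\]
There will be $p+1$ complex states, so the real order is $6\ell+6\le4100\,\delta^{-2}\log(24/\delta)$. Larger orders are reached by adding decoupled stable states. A final change of coordinates makes $Q=I$, and $C$ may be any nonsingular matrix.

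\subsection{The System}
Let $\lambda_j=\eta^j$, where $\eta\in(0,1)$ will be small, and put $A_*=-\diag(\lambda_1,\dots,\lambda_p)$ and $B_0=(\lambda_1,\dots,\lambda_p)^T$. For $x\in\mathbb C^p$, let $b_j(x)=x_j-x_{j+1}$ if $j<p$, and $b_p(x)=x_p$. Define $Q_0>0$ by
\begin{equation}\label{Q}
8\,x^HQ_0x=\Big|\sum_{k=1}^{\ell}b_{3k-2}(x)\Big|^2+\Big|\sum_{k=1}^{\ell}b_{3k-1}(x)\Big|^2+\sum_{j=1}^p|b_j(x)|^2.
\end{equation}
For real $\omega\ne0$, the vector $x=(\mathrm i\omega I-A_*)^{-1}B_0$ has entries $\lambda_j/(\mathrm i\omega+\lambda_j)$. They lie in order on a semicircle of diameter one that ends at $0$. Hence $\sum_j|b_j(x)|\le\pi/2$ and $x^HQ_0x\le\pi^2/16<1$. By the bounded real lemma \cite{ZDG}, the equation
\[
A_*^TP_0+P_0A_*+P_0B_0B_0^TP_0+Q_0=0
\]
has a solution $P_0>0$. We append one stable, uncontrolled state and define
\[
A=(A_*+B_0B_0^TP_0)\oplus(-\lambda_{p+1}),\qquad B=\begin{bmatrix}B_0\\0\end{bmatrix},\qquad Q=Q_0\oplus1.
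\]
By Fact \ref{fact}, $K^*=[B_0^TP_0,0]$ and $A-BK^*=-\diag(\lambda_1,\dots,\lambda_{p+1})$.

Let $K=K^*+L$ be admissible, and let $K^*+L'$ be its exact update. Then $L'=B^TE$, where $E=P_K-P^*$ solves $\mathcal L_K(E)+L^HL=0$. Entrywise, this equation is
\[
(\lambda_l+\lambda_j)E_{lj}=\bar L_lL_j-\bar L_lL_j'-\bar L_l'L_j.
\]
Inserting it into $L'=B^TE$ gives, for $1\le j\le p+1$,
\begin{equation}\label{exact}
\bar\phi_jL_j'+\bar\phi_j'L_j=\bar\phi_jL_j,\qquad\phi_j=1+\sum_{l=1}^p\frac{\lambda_l}{\lambda_l+\lambda_j}L_l,
\end{equation}
where $\phi'$ is defined in the same way from $L'$.

We describe a gain by the numbers $f_j=1+L_1+\dots+L_j$, $0\le j\le p$, and $d=L_{p+1}$. The first $p$ equations in \eqref{exact} form a real-linear system for $f'$ that does not involve $d$. The last one is
\begin{equation}\label{d}
d'=\big(1-\bar\phi_{p+1}'/\bar\phi_{p+1}\big)d.
\end{equation}
As $\eta\to0$, we have $\phi_j\to(f_{j-1}+f_j)/2$ for $j\le p$, and $\phi_{p+1}\to f_p$. Take real and imaginary parts in the limiting equations, and sum the real parts starting from $f_0=f_0'=1$. The limiting system becomes
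\begin{equation}\label{chain}
2\re(\bar f_jf_j')=1+|f_j|^2,\qquad\im(\bar f_{j-1}f_j'+\bar f_{j-1}'f_j)=\im(\bar f_{j-1}f_j),\qquad1\le j\le p.
\end{equation}
It is triangular, and it is nonsingular if $\re(\bar f_{j-1}f_j)>0$ for all $j$. Its solution is then $f_j'=f_j(1+h_j)/2$, where $h_0=1$ and
\begin{equation}\label{polar}
\re h_j=|f_j|^{-2},\qquad\im(h_j-h_{j-1})=-\big(|f_{j-1}|^{-2}+|f_j|^{-2}\big)\tan(\arg f_j-\arg f_{j-1}).
\end{equation}

\subsection{A Family of Approximate Two-Cycles}
\begin{lemma}\label{lem:cycle}
There is a continuous family $f(t)$, $0\le t\le\varepsilon$, with $f_j(0)=1$, $f_j(t)\ne0$ and $|\arg f_j(t)|<\pi/4$, such that the solution of \eqref{chain} is $f'=\bar f-g$, where
\begin{equation}\label{g}
g_{3k-2}=-te^{-\mathrm i\pi/3},\quad g_{3k-1}=-te^{\mathrm i\pi/3},\quad g_{3k}=0\quad(1\le k\le\ell),\qquad|g_{p-1}|\le t/2,\quad|g_p|\le4t.
\end{equation}
At $t=\varepsilon$, we have $|1-f_p'/f_p|>1$.
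\end{lemma}
\begin{proof}
For $j\le3\ell$, take $g_j$ from \eqref{g}, with $g_0=0$, and put $w_j=f_j+g_j$. Substitute $f'=\bar f-g$ in \eqref{chain}. Since $3(\re g_j)^2=(\im g_j)^2$, the equations become
\begin{equation}\label{area}
(\re w_j)^2-3(\im w_j)^2-4\re(w_jg_j)=1,\qquad\im(\bar w_{j-1}w_j)=\im(\bar g_{j-1}g_j).
\end{equation}
Thus $w$ follows a hyperbola and sweeps out the same area as the error, which runs repeatedly around a small triangle.

To solve \eqref{area}, let $\psi(\sigma)=\cosh\sigma+\mathrm i\sinh\sigma/\sqrt3$. For $y\ge0$, let $s(y)$ be the positive root of $s^2+2ys=1$. It is decreasing, and $1/(1+2y)\le s(y)\le1$. Starting from $\sigma_0=0$, define $\sigma_k\ge\sigma_{k-1}$ by
\begin{equation}\label{sigma}
s(te^{\sigma_{k-1}})\,s(te^{-\sigma_k})\sinh(\sigma_k-\sigma_{k-1})=\tfrac32t^2.
\end{equation}
The left side increases strictly from $0$ to $\infty$ in $\sigma_k$. So $\sigma_k$ is unique and continuous in $t$. Moreover, $\sinh(\sigma_k-\sigma_{k-1})\ge3t^2/2$ implies $\sigma_k-\sigma_{k-1}\ge t^2$. Set
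\[
w_{3k-2}=s(te^{\sigma_{k-1}})\psi(\sigma_{k-1}),\qquad w_{3k-1}=s(te^{-\sigma_k})\psi(\sigma_k),\qquad w_{3k}=\psi(\sigma_k).
\]
The first equation in \eqref{area} holds because $\re(\psi(\sigma)e^{\mp\mathrm i\pi/3})=e^{\pm\sigma}/2$. The second reads $0=0$ unless $j=3k-1$. In that case it is \eqref{sigma}, because $\im(\overline{\psi(\sigma)}\psi(\sigma'))=\sinh(\sigma'-\sigma)/\sqrt3$.

We have $0\le\arg w_j<\pi/6$. Since $|\psi(\sigma)|\ge\max\{1,e^\sigma/2\}$, we also have $|w_j|\ge1/(1+4t)$. As $t<1/10$, it follows that $|g_j|/|w_j|<\sin(\pi/12)$. Hence $f_j=w_j-g_j$ lies in the required sector.

It remains to choose the last two entries. Write $f_{3\ell}=\psi(\sigma_\ell)=re^{\mathrm i\theta}$ and $\rho=r^{-2}\le1$. Since $g_{3\ell}=0$, we have $(1+h_{3\ell})/2=e^{-2\mathrm i\theta}$. Put
\[
f_{p-1}=(\rho+t^2)^{-1/2}e^{\mathrm i\theta},\qquad f_p=re^{\mathrm i(\theta+t/r)}.
\]
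Both lie in the sector. By \eqref{polar}, $h_{p-1}=h_{3\ell}+t^2$ and $h_p=h_{3\ell}-\mathrm i\beta$, where $\beta=(2\rho+t^2)\tan(t/r)$ satisfies $t^3/r\le\beta\le3t/r$. Therefore $|g_{p-1}|=|f_{p-1}|t^2/2\le t/2$ and $|g_p|\le r(2t/r+\beta/2)\le4t$.

At $t=\varepsilon$ we have $r>e^{\ell\varepsilon^2}/2\ge2/\varepsilon^3$, and hence $\beta>2\rho$. Also $\cos2\theta=(1+\rho)/2\le3/4$, so $\sin2\theta\ge1/2$. Consequently,
\[
4|1-f_p'/f_p|^2=|1-h_p|^2=(1-\rho)^2+(2\sin2\theta+\beta)^2\ge4-4\rho+2\beta>4.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:div}}
The vectors $f(t)$ and $\overline{f(t)}$ form a compact set, independent of $\eta$, on which \eqref{chain} is nonsingular. For small $\eta$, the first $p$ equations in \eqref{exact} therefore have a unique solution $\mathcal N_\eta(f)$ on this set, and it converges uniformly to the solution of \eqref{chain}. The map $\mathcal N_\eta$ commutes with conjugation. Fix $\eta$ so small that
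\[
\big|\mathcal N_\eta(f(t))-\big(\overline{f(t)}-g(t)\big)\big|\le\varepsilon/4,\qquad0\le t\le\varepsilon,
\]
that $\phi_{p+1}\ne0$ on the compact set, and that the multiplier in \eqref{d} has modulus $\gamma_0>1$ at $f(\varepsilon)$. It has the same modulus at $\overline{f(\varepsilon)}$.

Choose $0=t_1<\dots<t_{i_1}=\varepsilon$ with $|f(t_{i+1})-f(t_i)|\le\varepsilon/4$, and let $t_i=\varepsilon$ for $i>i_1$. Put $f^{(i)}=f(t_i)$ for odd $i$ and $f^{(i)}=\overline{f(t_i)}$ for even $i$. The vector
\[
g^{(i)}=f^{(i+1)}-\mathcal N_\eta(f^{(i)})
\]
is within $\varepsilon/2$ of $g(t_i)$ or of its conjugate. Define a row $N_i$ and the error $\Delta G_i$ by
\[
N_i(x,\xi)=\sum_{j=1}^pg_j^{(i)}b_j(x)+\varepsilon\mathbf 1_{\{i=i_1\}}\xi,\qquad\Delta G_i=\begin{bmatrix}0&N_i^H\\N_i&0\end{bmatrix},
\]
where $\xi$ is the last state. These errors are $2$-periodic for $i>i_1$.

By \eqref{g}, the sum defining $N_i$ is a linear combination of the $p+2$ linear forms in \eqref{Q}. Its coefficient vector has Euclidean norm at most $\varepsilon\sqrt{2+1/4+16}+\varepsilon/2\le5\varepsilon$. Hence $N_i^HN_i\le(8\cdot25+1)\varepsilon^2Q\le\delta^2Q$, which is \eqref{size}.

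Run Procedure \ref{pi} from $K^*$ with these errors. All gains are admissible by Lemma \ref{lem:step}, so \eqref{exact} holds at each step, and $K_{i+1}$ is the exact update plus $N_i$. Adding $N_i$ adds $g^{(i)}$ to the coordinates $f$. By induction, $K_i$ has coordinates $(f^{(i)},d_i)$, where $d_i=0$ for $i\le i_1$ and, by \eqref{d}, $|d_i|=\varepsilon\gamma_0^{\,i-i_1-1}$ for $i>i_1$.

Finally, start the closed loop of $K_i$, $i>i_1$, at $(x,\xi)=(0,1)$. Its input is $d_i$ times a nonzero function that depends only on the parity of $i$. Thus $\Vert P_i\Vert\ge c_0|d_i|^2$ for some $c_0>0$. Since $J_i\ge\lambda_{\min}(CC^T)\Vert P_i\Vert$, the theorem holds with $\gamma=\gamma_0^2$.\hfill$\square$

\section{Conclusion}\label{sec:concl}
Policy iteration for linear stochastic systems has a robustness margin that depends only on the state dimension, and this margin decays like $n^{-1/2}$ up to a factor $\sqrt{\log n}$. Above it, the cost can diverge while every policy remains stabilizing. Averaging the evaluations restores a constant margin. The divergent example has widely separated time scales and designed errors, so it describes the worst case and does not assert that a particular estimator fails. Two questions are not settled here: whether the logarithm is needed, and whether the tolerance $1/(120n)$ for arbitrary initial gains can be raised to order $n^{-1/2}$ without averaging.

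\appendices
\section{Proof of Lemma \ref{lem:bt}}\label{app:bt}
After an orthogonal change of coordinates, $X=-\mathcal L_K^{-1}(L^TL)=\diag(\sigma_1^2,\dots,\sigma_n^2)$, where $\sigma_r$ are the singular values of $O_L$. Write the closed loop as $dx=a(x,v)dt+\sum_lb_l(x,v)dw_l$, with $a$ and $b_l$ linear. Let $\Pi_r$ be the projection onto the first $r$ coordinates, and define
\[
dx^r=\Pi_r\Big(a(x^r,v)dt+\sum_lb_l(x^r,v)dw_l\Big),\qquad x^r(0)=0.
\]
Then $x^0=0$ and $Lx^n=T_Lv$. Fix $r\ge1$, put $y^\pm=x^r\pm x^{r-1}$, and consider
\[
U=|y^-|_X^2+\sigma_r^2|y^+|^2.
\]
If $y^-$ and $y^+$ obeyed the unprojected equation, with inputs $0$ and $2v$ respectively, the drift of $U$ would be at most $-|Ly^-|^2+4\sigma_r^2|v|^2$. We compare the actual drift with this one, coordinate by coordinate.

Coordinates below $r$ contribute the same terms. Coordinates above $r$ vanish, so the projection only removes nonnegative diffusion terms. In coordinate $r$, both $y^-$ and $y^+$ equal $x_r^r$, and both have weight $\sigma_r^2$. Their drifts differ from the unprojected ones by $[a(x^{r-1},v)]_r$ and by its negative, and these changes cancel in $U$. For each $l$, both have diffusion coefficient $c=[b_l(x^r,v)]_r$, whereas the unprojected coefficients are $c\mp c'$ with $c'=[b_l(x^{r-1},v)]_r$. Since $2c^2\le(c-c')^2+(c+c')^2$, the bound on the drift remains valid.

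As $U(0)=0$ and $U\ge0$, integrating over $[0,T]$, taking expectations and letting $T\to\infty$ gives $\Vert L(x^r-x^{r-1})\Vert\le2\sigma_r\Vert v\Vert$. Summing over $r$ proves the lemma.\hfill$\square$

\section{Proof of Corollary \ref{cor:global}}\label{app:global}
Use the notation of Lemma \ref{lem:step}. Put $t_i=\tr(P^{-1}X)$ and $\tau=1/(14400n)$, so that $n\delta^2\le\tau$. By \eqref{s2},
\[
\log\det P_{i+1}\le\log\det P_i-t_i-n\log(1-\delta^2)\le\log\det P_i-t_i+1.01\tau.
\]
Each step with $t_i>2\tau$ thus decreases $\log\det P_i$ by at least $1/(15000n)$. Since $P_i\ge P^*$, some $i=i_0$ in the stated range has $t_i\le2\tau$. We show that $P=P_{i_0}$ satisfies $\varrho(P)\le1/50$.

By \eqref{s3}, Lemma \ref{lem:bt} applies to $K=K_{i_0+1}$ with $V=P$, $W=\kappa R_P$ and $L=Y^{1/2}$. Here $\Vert O_L\Vert_1\le\sqrt{nt_{i_0}}$, and $2\sqrt{\kappa nt_{i_0}}\le(1-\delta)/2$. Hence every trajectory satisfies
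\[
\Vert x\Vert_Y\le|x_0|_X+\tfrac12(1-\delta)\Vert v\Vert_{R_P}.
\]
Take the optimal trajectory from $x_0$, for which $\Vert z\Vert_M=|x_0|_{P^*}\le|x_0|_P$, and put $b=\Vert v-Nx\Vert_{R_P}$. By \eqref{s1}, $(1-\delta)\Vert v\Vert_{R_P}\le b+\delta|x_0|_P$. With $a=|x_0|_X+\frac\delta2|x_0|_P$, equations \eqref{square} and \eqref{ito} give
\[
x_0^T(P-P^*)x_0=\Vert x\Vert_Y^2-b^2\le(a+b/2)^2-b^2\le\tfrac43a^2\le\tfrac53\,x_0^T(X+\delta^2P)x_0.
\]
The eigenvalues $\lambda_j\ge1$ of $(P^*)^{-1}P$ therefore satisfy $\sum_j(1-1/\lambda_j)\le\frac53(t_{i_0}+n\delta^2)\le5\tau$. It follows that $\sum_j(\lambda_j-1)\le5\tau/(1-5\tau)\le1/(2500n)$. The Cauchy--Schwarz inequality gives $\varrho(P)\le1/50$.\hfill$\square$

\section{Proof of Theorem \ref{th:avg}}\label{app:avg}
Put $c=1-5\delta\ge0.9$, $W_i=[\bar G_i]_{uu}$ and $a_i(z)=|u+K_{i+1}x|_{W_i}^2$. As long as $K_1,\dots,K_i$ are admissible, $W_i\ge(1-\delta)R$, and $W_i\ge(1-\alpha)W_{i-1}$ if $i\ge2$.

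\emph{A recursion for $a_i$.} Let $i\ge2$, $K=K_i$, $v=u+Kx$ and $\Xi=[\hat G_i]_{ux}-[\hat G_i]_{uu}K$. The update rule gives $W_i(u+K_{i+1}x)=W_iv+\alpha\Xi x$. Hence
\[
a_i(z)=(1-\alpha)a_{i-1}(z)+\alpha\big(v^T[\hat G_i]_{uu}v+2v^T\Xi x\big)+\alpha^2|\Xi x|_{W_i^{-1}}^2.
\]
Since $z^TG(P_i)z$ vanishes for $v=0$, the expression in large parentheses equals
\[
z^TG(P_i)z+2v^T[\Delta G_iz]_u-v^T[\Delta G_i]_{uu}v.
\]
The last two terms together have modulus at most $\delta(|z|_M^2+2|v|_R^2)\le\delta|z|_M^2+3\delta a_{i-1}(z)$. Therefore
\begin{align}
a_i(z)&\ge(1-\alpha-3\alpha\delta)a_{i-1}(z)+\alpha\big((1-\delta)|z|_M^2+z^T\Gamma(P_i)z\big),\label{lo}\\
a_i(z)&\le(1-\alpha+3\alpha\delta)a_{i-1}(z)+\alpha\big((1+\delta)|z|_M^2+z^T\Gamma(P_i)z\big)+\alpha^2|\Xi x|_{W_i^{-1}}^2.\label{up}
\end{align}

\emph{Admissibility.} Define $V_1=\big(\frac{1-\delta}{1+\delta}\big)^2P_1$ and $V_i=(1-\alpha-3\alpha\delta)V_{i-1}+\alpha P_i>0$. We claim that
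\begin{equation}\label{inv}
a_i(z)\ge c|z|_M^2+z^T\Gamma(V_i)z.
\end{equation}
For $i=1$, this follows from \eqref{s3}, $W_1\ge(1-\delta)R_{P_1}$ and $(1-\delta)^3/(1+\delta)^2\ge c$. If \eqref{inv} holds for $i-1$, setting $u=-K_ix$ shows that $K_i$ is admissible and that $cP_i\le V_{i-1}$. Then \eqref{lo} and $1-\delta\ge(1+3\delta)c$ give \eqref{inv} for $i$.

\emph{The quadratic term.} Use the operators of Section \ref{sec:conv} for $K=K_i$, in coordinates with $V_{i-1}=I$ and $W_{i-1}=I$. Lemma \ref{lem:bt} applies by \eqref{inv}. Let $Z=M_K^{1/2}$. From $cP_i\le I$ we get $\Vert O_Z\Vert\le c^{-1/2}$. For $x_0=0$, \eqref{inv} and \eqref{ito} give $c\Vert z\Vert_M^2\le\Vert v\Vert^2$. Since $|Zx|\le|z|_M+|v|_R$, we obtain $\Vert T_Z\Vert\le2c^{-1/2}$. Lemmas \ref{lem:prod} and \ref{lem:bt} now show that
\[
\Vert O_{Z\circ Z}\Vert\le2/c,\qquad\Vert T_{Z\circ Z}\Vert\le4n/c.
\]
Moreover, $Z\circ Z=B^TP_i-\Sigma(P_i)K$, so
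\[
|(\Xi-Z\circ Z)x|=\big|-RKx+[\Delta G_i(x,-Kx)]_u\big|\le\frac{1+\delta}{\sqrt{1-\delta}}|Zx|\le c^{-1/2}|Zx|.
\]
Thus $\Vert O_\Xi\Vert\le3/c$ and $\Vert T_\Xi\Vert\le6n/c$. For any trajectory, put $U_i=x_0^TV_ix_0+\mathbb E\int_0^\infty a_i(z)dt$. In the original coordinates, we have proved
\[
\Vert\Xi x\Vert_{W_i^{-1}}^2\le\frac{9+36n^2}{(1-\alpha)c^2}U_{i-1}\le60n^2U_{i-1}\le\frac\delta\alpha U_{i-1}.
\]

\emph{Convergence.} Integrate \eqref{up} along the optimal trajectory from $x_0$, and add $x_0^TV_ix_0$. By \eqref{ito}, the terms containing $P_i$ cancel, leaving
\[
U_i\le(1-\alpha+4\alpha\delta)U_{i-1}+\alpha(1+\delta)x_0^TP^*x_0.
\]
Since $c\,x_0^TP_ix_0\le U_{i-1}$, it follows that
\[
\limsup_ix_0^TP_ix_0\le\frac{1+\delta}{(1-4\delta)(1-5\delta)}x_0^TP^*x_0\le(1+13\delta)x_0^TP^*x_0.
\]
Summing over the columns $x_0$ of $C$ completes the proof.\hfill$\square$

\end{document}
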